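\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Minimax Testing of the Number of Components in Equal-Variance Mixtures of Single-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far apart the components of a normal mixture of single-index models must be for their number to be determined from $n$ observations. The components share a constant variance. Their means and proportions are unknown bounded Lipschitz functions of an unknown index, which involves $q$ of $p$ predictors. The design is subject only to a fourth-moment bound. We construct tests of $k$ against $k+1$ components that detect a separation of order
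\[
n^{-1/(4r)}+\{q\log(epn)/n\}^{1/(4r-2)},
\]
where $r=k$ if the variance is known and $r=k+1$ if it is not. We prove a lower bound of the same form with $d=q\log(ep/q)$ in place of $q\log(epn)$. It holds for $d\le n^{1-c}$ if the variance is known, and for $d\le n^{3/(2k+4)}$ otherwise. In these ranges the bounds agree up to constants when $p\ge n^c$ and $q\le p^{1-c}$, and up to a logarithmic factor in general. Thus the number of components can be tested at the rate of a mixture with no predictors until $d$ reaches about $n^{1/(2r)}$, and no further. We also show that this property fails for the test of homogeneity when the components have their own variance functions. Under a standard lattice assumption, no polynomial-time test attains the rate for all $n$ and $p$.
\end{abstract}

\section{Introduction}

A finite mixture of regressions explains a response through several latent subpopulations, and clustering with such a model begins with a decision on how many there are. Huang, Li and Wang (2013) allowed all component parameters to vary smoothly with a scalar predictor. To accommodate $p$ predictors, Xiang and Yao (2017) introduced the \emph{mixture of single-index models} (MSIM)
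\begin{equation}\label{msim}
Y|_{\bx}\sim\sum_{j=1}^k\pi_j(\ba^T\bx)\,N\{m_j(\ba^T\bx),\sigma_j^2(\ba^T\bx)\}.
\end{equation}
Their theory takes $k$ as known and $p$ as fixed. They ask how $k$ can be selected or tested, and what happens when $p$ grows and the index is sparse. The survey of Xiang, Yao and Yang (2019) also lists the choice of $k$ as an open problem for semiparametric mixtures of regressions. The two questions are linked, because variation of $Y$ along an index that has not been found looks like latent heterogeneity.

In this article, we answer them together when the components share a constant variance. Put
\begin{equation}\label{rate}
\rho_r(d)=n^{-1/(4r)}+(d/n)^{1/(4r-2)},\qquad d=q\log(ep/q),\qquad \bar d=q\log(epn),
\end{equation}
where $q$ bounds the number of nonzero entries of $\ba$. Let $r=k$ for a known variance and $r=k+1$ for an unknown one. We show that the smallest separation at which $k$ components can be distinguished from $k+1$ is at most $C\rho_r(\bar d)$. It is at least $c\rho_r(d)$, provided that $d\le n^{1-c_0}$ for some $c_0>0$ in the first case and $d\le n^{3/(2k+4)}$ in the second.

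The first term of \eqref{rate} is already necessary when the means and proportions are constants. Unknown Lipschitz curves therefore do not change the rate, even though the curves may cross and the proportions may vanish. The cost of the unknown index appears only when $d$ is about $n^{1/(2r)}$. For example, suppose that $p\ge n^c$, $q\le p^{1-c}$ and the variance is unknown. Then one component can be distinguished from two at the classical separation $n^{-1/8}$ if and only if $q\log p=O(n^{1/4})$.

Most earlier work on the number of components is parametric. Tests with tractable null distributions include the EM test (Chen and Li, 2009; Li and Chen, 2010) and its version for linear regressions (Kasahara and Shimotsu, 2015). Without predictors, Heinrich and Kahn (2018) and Wu and Yang (2020) obtained minimax rates for the mixing distribution, and Gassiat and Naulet (2026) studied minimax estimation of the order of separated normal location mixtures. Fan et al.\ (2018) studied the detection of a sparse mixture of two linear regressions. For location mixtures in $\R^p$, Doss et al.\ (2023) found the estimation rate $(p/n)^{1/4}+n^{-1/(4k-2)}$. In \eqref{rate}, by contrast, the exponent of the dimension term depends on $k$. We know of no earlier minimax separation rate for the number of components with unknown link functions.

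Our tests build on the moment criterion of Lindsay (1989) and Dacunha-Castelle and Gassiat (1997): a distribution has at most $k$ atoms exactly when the square of some monic polynomial of degree $k$ has integral zero. Products of residuals are also used to identify switching linear systems (Vidal et al., 2003). Hermite denoising, polynomial interpolation and moment matching are used here as in Wu and Yang (2020), and the lower bound $n^{-1/(4r)}$ comes from a construction of their type. The new difficulty is that the roots of the polynomial are unknown functions, and minimizing over them can fit more noise than there is signal. We overcome this by learning a weight function under which the criterion is certified to be curved. For the dimension term of the lower bound, we let a quadrature rule move along the hidden index while its first $2r-2$ moments stay fixed.

Section \ref{sec:known} defines the problem and treats a known variance. Section \ref{sec:unknown} treats an unknown variance and the selection of $k$. Section \ref{sec:limits} concerns unequal variances and computation, and Section \ref{sec:disc} is a discussion. The proofs are in the Appendix.

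\section{Mixtures of Single-index Models with Known Variance}\label{sec:known}

\subsection{Model Definition and Hypotheses}

We observe $n\ge2$ independent copies of $(\bx,Y)\in\R^p\times\R$, where
\[
Y=M+\sqrt v\,\xi .
\]
Given $\bx$, the latent mean $M$ has distribution $G_{\bx}=\sum_j\pi_j(\bx)\delta_{m_j(\bx)}$. Throughout, $\xi$ and $\xi'$ denote standard normal variables independent of everything else.

Fix $k\ge1$, $L\ge3$, $\gamma\in(0,1)$ and an error probability $\eta\in(0,1/2)$. Let $1\le q\le p$, and let $\mathcal S$ be the set of unit vectors with at most $q$ nonzero entries. The distribution of $\bx$ is unknown, and we always assume
\begin{equation}\label{design}
E(\ba^T\bx)^4\le L\qquad\text{for all }\ba\in\mathcal S.
\end{equation}
Define
\[
\F=\{\bx\mapsto g(\ba^T\bx):\ \ba\in\mathcal S,\ \ g:\R\to[-1,1]\text{ is $L$-Lipschitz}\}.
\]
For a model with $K=k+1$ components, the separation at $\bx$ is
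\[
D(\bx)=\min_{i\ne j}\ \min\{\pi_i(\bx),\pi_j(\bx)\}\,|m_i(\bx)-m_j(\bx)|\ \le 1 .
\]
This is the Wasserstein distance $W_1$ from $G_{\bx}$ to the distributions with at most $k$ atoms. If the proportions are bounded below, it is of the order of the smallest gap between two mean curves. The hypotheses are as follows.
\begin{description}
\item[$H_0$:] There are $k$ components, $m_j\in\F$, and the proportions are arbitrary measurable functions of $\bx$.
\item[$H_1(\delta)$:] There are $K$ components, $m_j,\pi_j\in\F$, and $P\{D(\bx)\ge\delta\}\ge\gamma$.
\end{description}
Curves may coincide and proportions may vanish, so $H_0$ includes models with fewer than $k$ components. Each function may have its own index. We say that a test \emph{succeeds at $\delta$} if both of its error probabilities are at most $\eta$, uniformly over the two hypotheses and over all designs satisfying \eqref{design}.

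The constants $c,C>0$ depend only on $k,L,\gamma,\eta$, and on $c_0$ where it appears. In this section $v=1$ is known.

\subsection{Testing Procedure}

For a polynomial $Q$, let $|Q|$ be the sum of the absolute values of its coefficients. Define $Q^{[u]}=\exp(-u\partial^2/2)Q$, where $\partial$ denotes differentiation. Then $Q^{[-t]}(z)=EQ(z+\sqrt t\,\xi)$ for $t\ge0$, and therefore
\begin{equation}\label{denoise}
E\{Q^{[u]}(Y)\mid\bx\}=E\{Q(M+\sqrt{v-u}\,\xi)\mid\bx\},\qquad u\le v.
\end{equation}
The coefficients of $Q$ may depend on $\bx$. Inside an expectation or a sample average, $Q^{[u]}$ with no argument is evaluated at $Y$. For a vector $m$ of functions, let
\[
W_m(t)=\prod_j\{t-m_j(\bx)\}.
\]
We split the sample into two parts of size $\lfloor n/2\rfloor$, with averages $\En_1$ and $\En_2$.

By \eqref{denoise}, $\min_{m\in\F^k}E(W_m^2)^{[v]}$ is zero under $H_0$ and at least $\gamma\delta^{2k}$ under $H_1(\delta)$. A uniform bound on the sampling error of this criterion is too crude for our purpose. Where components merge, some roots of $W_m$ can move freely and fit noise. We therefore weight the criterion.

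For $(\pi,m)\in\F^K\times\F^K$, compute $D$ by the formula above and set
\begin{equation}\label{weight}
a_{\pi,m}(\bx)=\min[1,\{2D(\bx)/\delta-1\}_+].
\end{equation}
Let $\A$ be the set of these weights. Put $c_1=12^{-2k}/3$, and let $C_0$ be the constant chosen in Appendix \ref{app:pre}.

\begin{alg}\label{alg1}
Test of $k$ against $k+1$ components with known variance.
\begin{description}
\item[Step 1:] Call $a\in\A$ admissible if $\En_1a\ge\gamma/2$ and, for every $Q=W_m-W_{m'}$ with $m,m'\in\F^k$,
\begin{equation}\label{check}
\En_1\,a\{(Q^2)^{[v]}-2c_1\delta^{2k-2}|Q|^2\}\ge-c_1\delta^{2k}.
\end{equation}
If no weight is admissible, accept $H_0$.
\item[Step 2:] Let $\lambda$ minimize $\En_1\lambda^2$ over the convex hull of the admissible weights.
\item[Step 3:] Reject $H_0$ if $\ \min_{m\in\F^k}\En_2\,\lambda(W_m^2)^{[v]}>C_0n^{-1/2}$.
\end{description}
\end{alg}

Step 1 certifies that moving the roots has a cost. We cannot tell which admissible weight belongs to the true model, so Step 2 finds a weight that overlaps every one of them.

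\subsection{Minimax Properties}

\begin{thm}\label{up1}
Let $v=1$ be known. There is a constant $C$ such that, for all $n,p,q$, Algorithm \ref{alg1} succeeds at $\delta$ whenever $C\rho_k(\bar d)\le\delta\le1$.
\end{thm}

\begin{thm}\label{low1}
Let $v=1$ be known. Assume that $L\ge L_0(k)$ for a suitable constant $L_0(k)$, and that $d\le n^{1-c_0}$ for some $c_0\in(0,1)$. Then no test succeeds at any $\delta\le c\rho_k(d)$. This remains true under all of the following restrictions:
\begin{enumerate}
\item $\bx\sim N(0,I_p)$;
\item all means and proportions share one index, and their links are infinitely differentiable with bounded derivatives;
\item under the alternative, $D(\bx)\ge\delta$ for every $\bx$.
\end{enumerate}
\end{thm}

The two bounds have the same order if $\log(ep/q)\ge c\log(epn)$, which holds when $p\ge n^{c'}$ and $q\le p^{1-c'}$. They also have the same order if $\bar d\le n^{1/(2k)}$, which covers fixed $p$. Elsewhere in the range of Theorem \ref{low1}, their ratio is at most $C(\log n)^{1/(4k-2)}$.

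\section{Mixtures of Single-index Models with Unknown Variance}\label{sec:unknown}

\subsection{Model Definition and Hypotheses}

We keep $H_0$ and $H_1(\delta)$, but now $v\in[1/L,L]$ is unknown under both. An extra component can then be imitated by a larger variance. We use this fact to reverse the test. If $K$ separated components fit data generated under $H_0$, their fitted variance must be too small. The variance left over then prevents any monic polynomial of degree $K$ from annihilating the fitted latent distribution.

\subsection{Testing Procedure}

For $b\in\R^k$, let
\[
\Delta_b(t)=\min_j|t-b_j|,\qquad f_b(t)=E\Delta_b(t+\gamma\delta\xi/8).
\]
Let $H_mf$ be the Hermite interpolant of $f$, of degree at most $2K-1$, at the nodes $m_1,m_1,\dots,m_K,m_K$, counted with multiplicity. For $b\in\F^k$ and $m\in\F^K$, these definitions apply at each $\bx$. Let $c_3>0$ be the constant, depending only on $k$ and $\gamma$, that is fixed after \eqref{psihat}.

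\begin{alg}\label{alg2}
Test of $k$ against $k+1$ components with unknown variance.
\begin{description}
\item[Step 1:] For $(\pi,m,w)\in\F^K\times\F^K\times[1/L,L]$, put $a=a_{\pi,m}$. Call this candidate admissible if $\En_1a\ge\gamma/2$ and
\begin{align}
\En_1(W_b^2)^{[u]}&\ge\gamma\delta^{2k}/2,\label{B1}\\
\En_1\,a(H_mf_b)^{[w]}&\ge3\gamma\delta/4,\label{B2}\\
\En_1\,a\{(2W_mQ+Q^2)^{[w]}-2c_1\delta^{2k}|Q|^2\}&\ge-c_3\delta^{2K}\label{B3}
\end{align}
for all $b\in\F^k$, all $u\in[0,w]$, and all $Q=W_{m'}^{[-t]}-W_m$ with $m'\in\F^K$ and $t\in[0,L]$. If no candidate is admissible, accept $H_0$.
\item[Step 2:] Choose an admissible $(\hat\pi,\hat m,\hat v)$ with the largest variance, and put $\hat a=a_{\hat\pi,\hat m}$.
\item[Step 3:] Reject $H_0$ if $\ \min_{m'\in\F^K,\ 0\le u\le\hat v}\En_2\,\hat a(W_{m'}^2)^{[u]}\le C_0n^{-1/2}$.
\end{description}
\end{alg}

\subsection{Minimax Properties}

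\begin{thm}\label{up2}
Let $v\in[1/L,L]$ be unknown. There is a constant $C$ such that, for all $n,p,q$, Algorithm \ref{alg2} succeeds at $\delta$ whenever $C\rho_{k+1}(\bar d)\le\delta\le1$.
\end{thm}

\begin{thm}\label{low2}
Let $v\in[1/L,L]$ be unknown, $L\ge L_0(k)$ and $d\le n^{3/(2k+4)}$. Then no test succeeds at any $\delta\le c\rho_{k+1}(d)$. If $d>n^{3/(2k+4)}$, no test succeeds at any $\delta\le cn^{-1/(4k+8)}$. Both statements remain true under the three restrictions of Theorem \ref{low1}.
\end{thm}

Since $3/(2k+4)>1/(2k+2)$, the first range contains the transition at $d=n^{1/(2k+2)}$.

The tests also select the number of components. Fix $k_{\max}$. For each $k<k_{\max}$, run the appropriate test with error probability $\eta/k_{\max}$ and $\delta=\delta_k=C\rho_r(\bar d)$, accepting automatically if $\delta_k>1$. Let $\hat k$ be one more than the largest rejected $k$, and let $\hat k=1$ if nothing is rejected.

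\begin{cor}\label{select}
Suppose that the model has $k_0\le k_{\max}$ components, means in $\F$ and a common constant variance as above. Then $P(\hat k>k_0)\le\eta$. If $k_0\ge2$ and the model satisfies $H_1(\delta_{k_0-1})$ with $k=k_0-1$, then $P(\hat k=k_0)\ge1-\eta$.
\end{cor}

This follows from a union bound, because $H_0$ holds for every $k\ge k_0$. Every selection rule defines a test, so Theorems \ref{low1} and \ref{low2} apply to selection as well.

\section{Unequal Variances and Computation}\label{sec:limits}

With a common unknown variance, Theorem \ref{up2} gives the rate $n^{-1/8}$ for testing homogeneity as long as $\bar d\le n^{1/4}$. In the unrestricted model \eqref{msim}, this rate is lost as soon as $d\to\infty$.

\begin{prop}\label{hetero}
Let $k=1$, $\bx\sim N(0,I_p)$ and $d\le n^{1/3}$, and let $v$ be unknown. Enlarge $H_1(\delta)$ by allowing each component its own $1$-Lipschitz variance function of the index, with values in $[1,2]$. Then no test succeeds at any $\delta\le c(d/n)^{1/8}$.
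\end{prop}

Both algorithms search over all indices. The next result indicates that an expensive search cannot always be avoided. Its proof adapts the reduction of Song, Zadik and B runa (2021) for periodic neurons.

\begin{prop}\label{hard}
Let $v=1$ be known, $\bx\sim N(0,I_p)$ and $q=p$, and let $n$ be any fixed polynomial in $p$. There is $c>0$ with the following property. If a polynomial-time test succeeds at $\delta=cp^{-1/2}$ for all large $p$, then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.
\end{prop}

By Theorem \ref{up1}, this separation is detectable without a time limit when $n=p^{2k+1}$ and $p$ is large.

\section{Discussion}\label{sec:disc}

Both upper bounds come from the single condition
\[
n\delta^{4r-2}\ge C(\delta^{-2}+\bar d).
\]
The moment of order $2r$ enters the criterion with a fixed sign, so it can be averaged over the predictors. The lower moments must be followed along the index, but after weighting their coefficients are uncertain only to order $\delta$. This is why a search of complexity up to $\delta^{-2}$ does not affect the rate.

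Several questions remain open. For a dense index our bounds differ by a logarithmic factor. For an unknown variance and $d>n^{3/(2k+4)}$, we have not determined the rate. For component-specific variance functions we have only the lower bound of Proposition \ref{hetero}. Finally, our tests require upper bounds on $q$ and $L$ and use conservative constants. They show what any extension of the EM test could achieve, but they do not give its limiting distribution.

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}\label{app:pre}

The class $\F$ is compact under locally uniform convergence. The criteria in both algorithms are continuous and the constraints are closed, so all extrema are attained and can be selected measurably.

Put $\varepsilon=\{(\delta^{-2}+\bar d)/n\}^{1/2}$. Given $\kappa\in(0,1)$, a large enough constant in the assumption $\delta\ge C\rho_r(\bar d)$ ensures
\begin{equation}\label{kappa}
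\varepsilon\le\kappa\delta^{2r-1},\qquad n^{-1/2}\le\varepsilon\delta\le\kappa\delta^{2r}.
\end{equation}
We choose $\kappa$ last, and no other constant in the proofs depends on it.

Let $a$ be a fixed function with values in $[0,1]$, and let $m\in\F^r$ and $u\in[0,L]$. The second moment of $a(W_m^2)^{[u]}$ is bounded by a constant. By Chebyshev's inequality, we can therefore choose $C_0$ such that
\begin{equation}\label{cheb}
P\big\{|(\En_2-E)\,a(W_m^2)^{[u]}|>C_0n^{-1/2}\big\}\le\eta/4.
\end{equation}
This also holds when $a,m,u$ are determined by the first part of the sample. In that case $E$ treats them as fixed.

\begin{lem}\label{poly}
Let $G$ have $K=k+1$ atoms in $[-1,1]$ and separation $D$. For $b\in\R^k$ and any real polynomial $Q$ of degree at most $j\le k$,
\[
\int\Delta_b\,dG\ge D,\qquad\int W_b^2\,dG\ge D^{2k},\qquad\int Q^2dG\ge(D/6)^{2j}|Q|^2 .
\]
\end{lem}

\begin{proof}
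Two of the $K$ atoms have the same nearest point among $b_1,\dots,b_k$, so the triangle inequality gives the first bound. The second follows from $|W_b|\ge\Delta_b^k$ and Jensen's inequality.

For the third, write $Q(t)=A\prod_l(t-\zeta_l)$ over the complex numbers, so that $|Q|\le|A|\prod_l(1+|\zeta_l|)$. Let $b_l$ be the point of $[-1,1]$ nearest to $\zeta_l$, and add arbitrary points of $[-1,1]$ to obtain $b\in\R^k$. Let $t\in[-1,1]$. The ratio $|t-\zeta_l|/(1+|\zeta_l|)$ is at least $|t-b_l|/3$ if $|\zeta_l|\le2$, and at least $1/3$ otherwise. Since $\Delta_b(t)\le2$, we obtain $|Q(t)|\ge|Q|\{\Delta_b(t)/6\}^j$. Jensen's inequality completes the proof.
\end{proof}

Under $H_1(\delta)$, let $a_*$ be the weight \eqref{weight} of the true model. It equals one where $D\ge\delta$ and vanishes where $D\le\delta/2$. Hence $Ea_*\ge\gamma$, and for $r\in\{k,k+1\}$ Lemma \ref{poly} gives
\begin{equation}\label{truecurv}
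a_*(\bx)\int Q^2dG_{\bx}\ge3c_1\delta^{2r-2}a_*(\bx)|Q|^2\qquad\text{if }\deg Q\le r-1.
\end{equation}

We use two maximal inequalities. Let $\mathcal G$ be a class of functions, let $N(u)$ be its bracketing number, and put $J(s)=\int_0^s\{1+\log N(u)\}^{1/2}du$. Let $V=E\sup_{g\in\mathcal G}|(\En_i-E)g|$. If the norm is that of $L^2(P)$, all members have norm less than $s$, and $F$ is an envelope, then
\begin{equation}\label{vdv}
V\le C\big[n^{-1/2}J(s)+EF\,1\{F>cs\sqrt n/\sqrt{1+\log N(s)}\}\big]
\end{equation}
(van der Vaart, 1998, Lemma 19.34). If the norm is the Bernstein norm $\{2E(e^{|g|}-1-|g|)\}^{1/2}$ and all members have norm at most $s$, then
\begin{equation}\label{vdvw}
V\le Cn^{-1/2}J(s)\{1+J(s)/(s^2\sqrt n)\}
\end{equation}
(van der Vaart and Wellner, 1996, Lemma 3.4.3).

\begin{lem}\label{emp}
Assume \eqref{design}, \eqref{kappa}, $\delta\le1$, $|M|\le1$ and $v\le L$. For $f\in\F^\ell$, let
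\[
g_f(\bx,y)=\sum_{l=0}^Nh_l\{\bx,f(\bx)\}\,y^l,\qquad s_f^2=\sum_lEh_l\{\bx,f(\bx)\}^2 .
\]
Suppose that $|h_l|\le B$ and that each $h_l(\bx,\cdot)$ is $(B/\delta)$-Lipschitz on $[-1,1]^\ell$. If $r\ge2$ or $N\le1$, then
\[
E\sup_f|(\En_i-E)g_f|\le C\varepsilon,\qquad
E\sup_f\frac{|(\En_i-E)g_f|}{\delta^2+s_f^2}\le\frac{C\varepsilon}{\delta}\le C\kappa\delta^{2r-2}.
\]
Here $C$ also depends on $\ell,N,B$.
\end{lem}

\begin{proof}
We first show that the $L^2$ bracketing entropy of $\F$ at level $u\le1$ is at most
\[
C\{u^{-1}+q\log(ep/u)\}.
\]
Choose a support $S$ of size $q$, and a point $\ba_0$ in a $(u/\sqrt q)$-net of the unit sphere of $\R^S$. There are at most $(3p\sqrt q/u)^q$ choices. Replacing $\ba$ by $\ba_0$ changes $g(\ba^T\bx)$ by at most $Lu\|\bx_S\|/\sqrt q$, which has $L^2$ norm at most $Cu$.

Next approximate $g$ on each interval $[j,j+1)$ within $u(1+j^2)$. The logarithm of the number of choices is at most $C/\{u(1+j^2)\}$, and it is zero once $u(1+j^2)\ge1$. The sum over $j$ is at most $C/u$. The error is at most $Cu\{1+(\ba_0^T\bx)^2\}$, which has $L^2$ norm at most $Cu$ by \eqref{design}. This proves the entropy bound.

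Suppose that $f$ and $f'$ lie in the same product of brackets, of total width $b(\bx)$. Then
\[
|g_f-g_{f'}|\le C\min\{1,b(\bx)/\delta\}(1+|y|)^N .
\]
The conditional law of $Y$ has uniformly normal tails, so the right side has $L^2$ norm at most $C\|b\|_2/\delta$. Similarly $\|g_f\|_2\le Cs_f$. If $N\le1$, both bounds also hold for the Bernstein norm. Thus
\[
\log N(u)\le C[(\delta u)^{-1}+q\log\{ep/(\delta u)\}],\qquad u\le1.
\]
By \eqref{kappa}, $\delta^2\ge1/n$. For $\delta\le s\le C$, it follows that
\[
1+\log N(Cs)\le Cn\varepsilon^2,\qquad J(Cs)\le C\big(\sqrt{s/\delta}+s\sqrt{\bar d}\,\big)\le Cs\sqrt n\,\varepsilon .
\]

Now consider the subclass $\{g_f:s_f\le s\}$. If $r\ge2$, apply \eqref{vdv} with $F=C(1+|y|)^N$. Its last term is at most $C(\varepsilon/s)^2EF^3\le Cs\varepsilon$, because $\varepsilon\le\delta^3\le s^3$. If $N\le1$, apply \eqref{vdvw} and use $\varepsilon\le\delta\le s$. In either case,
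\[
E\sup_{s_f\le s}|(\En_i-E)g_f|\le Cs\varepsilon .
\]
A constant $s$ gives the first assertion. Summing over the shells $s=2^j\delta$ bounds the second expectation by $C\sum_{j\ge0}2^j\delta\varepsilon/(4^j\delta^2)\le C\varepsilon/\delta$.
\end{proof}

The weight \eqref{weight} is a $(C/\delta)$-Lipschitz function of the values of $\pi$ and $m$. Constants in $[-1,1]$ belong to $\F$, so the lemma also gives uniformity over the scalar parameters $u,w,t$. We apply it a fixed number of times. By Markov's inequality, its bounds then hold with any prescribed probability after $C$ is enlarged.

\subsection{Proof of Theorem \ref{up1}}

Under $H_0$, the true $m$ satisfies $E\lambda(W_m^2)^{[v]}=0$ for every $\lambda$. By \eqref{cheb}, the test rejects with probability at most $\eta/4$. From now on assume $H_1(\delta)$, and let $r=k$.

\emph{Admissible weights.} Let $g_{a,Q}$ be the function averaged in \eqref{check}. Its coefficients have mean square at most $C\,Ea|Q|^2$. If $k=1$, it has degree zero in $Y$. By Lemma \ref{emp}, for small $\kappa$ the following hold for all $a$ and $Q$, with probability at least $1-\eta/2$:
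\begin{gather}
|(\En_1-E)g_{a,Q}|\le c_1\delta^{2k-2}(\delta^2+Ea|Q|^2),\label{dev1}\\
|(\En_1-E)a|+|(\En_1-E)aa_*|\le\gamma^2/8.\label{dev2}
\end{gather}
Condition on a first subsample for which they hold.

By \eqref{truecurv}, $Eg_{a_*,Q}\ge c_1\delta^{2k-2}Ea_*|Q|^2$. Hence \eqref{dev1} and \eqref{dev2} show that $a_*$ is admissible. Conversely, \eqref{check} and \eqref{dev1} show that every admissible $a$ satisfies
\begin{equation}\label{curv}
E\,aQ(M)^2\ge c_1\delta^{2k-2}Ea|Q|^2-2c_1\delta^{2k}.
\end{equation}
This inequality is preserved by convex combinations, so it holds for $\lambda$.

\emph{Overlap.} Since $\lambda$ has the smallest norm in a convex set containing $a_*$,
\[
\En_1\lambda a_*\ge\En_1\lambda^2\ge(\En_1\lambda)^2\ge\gamma^2/4 .
\]
By \eqref{dev2} and convexity, $E\lambda a_*\ge\gamma^2/8$. Put $\Psi(m)=E\lambda W_m(M)^2$. Lemma \ref{poly} gives
\begin{equation}\label{signal}
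\Psi(m)\ge E\lambda D^{2k}\ge(\gamma^2/8)(\delta/2)^{2k},\qquad m\in\F^k.
\end{equation}

\emph{The second subsample.} Let $m^\circ$ minimize $\Psi$, and put $Q=W_m-W_{m^\circ}$. Then
\[
E\lambda Q(M)^2\le2\Psi(m)+2\Psi(m^\circ)\le4\Psi(m).
\]
Combining this with \eqref{curv} and \eqref{signal}, we obtain
\begin{equation}\label{local}
\delta^{2k-2}(\delta^2+E\lambda|Q|^2)\le C\Psi(m).
\end{equation}
The coefficients of $\lambda(W_m^2-W_{m^\circ}^2)^{[v]}$ have mean square at most $C\,E\lambda|Q|^2$. If $k=1$, this function has degree at most one in $Y$. Apply Lemma \ref{emp} to it, and apply \eqref{cheb} to $m^\circ$. By \eqref{local}, with probability at least $1-\eta/2$,
\[
\En_2\lambda(W_m^2)^{[v]}\ge(1-C\kappa)\Psi(m)-C_0n^{-1/2}\qquad\text{for all }m\in\F^k.
\]
By \eqref{signal} and \eqref{kappa}, the right side exceeds $C_0n^{-1/2}$ when $\kappa$ is small. The test therefore rejects. \qed

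\subsection{Proof of Theorem \ref{up2}}

Here $r=K\ge2$. We begin with two facts about polynomials.

Parseval's identity for Hermite polynomials gives
\[
EW(z+\sqrt t\,\xi)^2=\sum_l\frac{t^l}{l!}\{\partial^lW^{[-t]}(z)\}^2 .
\]
If $W$ is monic of degree $K$, the terms $l=0$ and $l=K$ yield
\begin{equation}\label{heat}
EW(z+\sqrt t\,\xi)^2\ge W^{[-t]}(z)^2+t^K.
\end{equation}

Next, $f_b\ge0$ and $|f_b-\Delta_b|\le\gamma\delta/8$. Differentiating the normal kernel gives
\[
\|f_b^{(l)}\|_\infty\le C\delta^{1-l}\quad(1\le l\le2K),\qquad
\|f_b^{(l)}-f_{b'}^{(l)}\|_\infty\le C\delta^{-l}\|b-b'\|\quad(0\le l<2K).
\]
By the Hermite--Genocchi formula, a divided difference of order $l$ is an average of $f^{(l)}/l!$ over convex combinations of its nodes. Newton's form of $H_mf_b$ uses only the orders $l\le2K-1$. Hence the coefficients of $\delta^{2K-2}H_mf_b$ are bounded by $C$ and are $(C/\delta)$-Lipschitz in $(m,b)\in[-1,1]^{K+k}$. The interpolation remainder satisfies
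\begin{equation}\label{remainder}
|f_b(t)-H_mf_b(t)|\le C_1\delta^{1-2K}W_m(t)^2,\qquad t\in\R,
\end{equation}
where $C_1$ depends only on $k$ and $\gamma$.

Now apply Lemma \ref{emp}, and note that $\varepsilon\delta^{2-2K}\le\kappa\delta$. Under either hypothesis and for small $\kappa$, the following hold uniformly with probability at least $1-\eta/2$:
\begin{equation}\label{devs}
\begin{gathered}
|(\En_1-E)a|\le\gamma/4,\qquad|(\En_1-E)(W_b^2)^{[u]}|\le\gamma\delta^{2k}/4,\\
|(\En_1-E)\,a(H_mf_b)^{[w]}|\le\gamma\delta/8,\qquad|(\En_1-E)g|\le c_3\delta^{2k}(\delta^2+Ea|Q|^2).
\end{gathered}
\end{equation}
Here $g$ is the function averaged in \eqref{B3}, whose coefficients have mean square at most $C\,Ea|Q|^2$. The constant $c_3\le c_1$ is fixed below. Condition on a first subsample satisfying \eqref{devs}.

\emph{The alternative.} Let $(\pi,m,v)$ be the true parameter. Conditioning on $\xi$ in \eqref{denoise} and using Lemma \ref{poly}, we have
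\[
E(W_b^2)^{[u]}\ge ED^{2k}\ge\gamma\delta^{2k},\qquad u\le v.
\]
Since $H_mf_b=f_b$ at the true atoms,
\[
E\,a_*(H_mf_b)^{[v]}\ge Ea_*D-\gamma\delta/8\ge7\gamma\delta/8 .
\]
Since $W_m(M)=0$ and $\deg Q\le k$, \eqref{truecurv} gives $Eg\ge c_1\delta^{2k}Ea_*|Q|^2$.

By \eqref{devs}, the true parameter is admissible, and so $\hat v\ge v$. The minimum in Step 3 is therefore at most $\En_2\hat a(W_m^2)^{[v]}$, which has mean zero. By \eqref{cheb}, the test rejects with conditional probability at least $1-\eta/4$.

\emph{The null hypothesis.} Let $b\in\F^k$ be the true means, and suppose that an admissible candidate exists. Since $E(W_b^2)^{[v]}=0$, conditions \eqref{B1} and \eqref{devs} force $t_0=v-\hat v>0$. Also $E\hat a\ge\gamma/4$. Put
\[
M'=M+\sqrt{t_0}\,\xi,\qquad\hat\Psi=E\hat aW_{\hat m}(M')^2 .
\]
By \eqref{heat}, $\hat\Psi\ge\gamma t_0^K/4$. Since $\Delta_b(M)=0$, relations \eqref{B2}, \eqref{devs} and \eqref{remainder} give
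\[
\frac{5\gamma\delta}8\le E\hat a\,H_{\hat m}f_b(M')\le\frac{\gamma\delta}8+\sqrt{t_0}+C_1\delta^{1-2K}\hat\Psi .
\]
Thus either $\sqrt{t_0}\ge\gamma\delta/4$ or $\hat\Psi\ge\gamma\delta^{2K}/(4C_1)$. In both cases
\begin{equation}\label{psihat}
\hat\Psi\ge c_2\delta^{2K},\qquad c_2=\min\{(\gamma/4)^{2K+1},\ \gamma/(4C_1)\}.
\end{equation}
We set $c_3=\min(c_1,c_2/4)$.

Take $m'\in\F^K$ and $u\in[0,\hat v]$. Put $t=\hat v-u$ and $Q=W_{m'}^{[-t]}-W_{\hat m}$. By \eqref{B3} and \eqref{devs},
\[
E\hat a\,(2W_{\hat m}Q+Q^2)(M')\ge c_1\delta^{2k}E\hat a|Q|^2-2c_3\delta^{2K}.
\]
Together with \eqref{denoise}, \eqref{heat} and \eqref{psihat}, this yields
\begin{align}
S(m',u):=E\hat a(W_{m'}^2)^{[u]}&=E\hat aW_{m'}(M'+\sqrt t\,\xi')^2\notag\\
&\ge E\hat a\,(W_{\hat m}+Q)(M')^2+\gamma t^K/4\notag\\
&\ge c_2\delta^{2K}/2+c_1\delta^{2k}E\hat a|Q|^2+\gamma t^K/4.\label{S}
\end{align}

Since $|W_{m'}-W_{\hat m}|\le|Q|+Ct$, the coefficients of
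\[
\hat a\{(W_{m'}^2)^{[u]}-(W_{\hat m}^2)^{[\hat v]}\}
\]
have mean square at most $C(E\hat a|Q|^2+t^2)$. By Lemma \ref{emp}, with probability at least $1-\eta/4$, the deviation of this function on the second subsample is uniformly at most
\[
C\kappa\delta^{2k}(\delta^2+E\hat a|Q|^2+t^2)\le C\kappa S(m',u).
\]
The last step uses \eqref{S} and $\delta^{2k}t^2\le\delta^{2K}+t^{2K}\le\delta^{2K}+L^Kt^K$.

Finally, apply \eqref{cheb} to $(\hat m,\hat v)$. With conditional probability at least $1-\eta/2$, the minimum in Step 3 is at least
\[
(1-C\kappa)c_2\delta^{2K}/2-C_0n^{-1/2}.
\]
By \eqref{kappa}, this exceeds $C_0n^{-1/2}$ for small $\kappa$, so the test accepts. \qed

\subsection{Proofs of the Lower Bounds}

Let $\bx\sim N(0,I_p)$, which satisfies \eqref{design}, and let $Z\sim N(0,1)$. Call a distribution $\nu$ \emph{$B$-bounded} if $\int|t|^ld\nu\le(B\sqrt l)^l$ for all $l\ge1$. Given a scale $h>0$, let $\varphi_\nu$ be the density of $hT+\xi$, where $T\sim\nu$.

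The next lemma combines the moment bound of Wu and Yang (2020), the Hermite calculation for single-index models (see Damian et al., 2024), and an overlap bound of the kind used by Cai, Ma and Wu (2015).

\begin{lem}\label{hide}
Let $\nu_z=\nu_{-z}$, $z\in\R$, be $B$-bounded distributions whose moments of order less than $j$ do not depend on $z$. Let $\nu$ be $B$-bounded, with the same first $N$ moments as $\bar\nu=E\nu_Z$.

Draw $\ba$ uniformly from the vectors with $q$ entries equal to $\pm q^{-1/2}$ and all other entries zero. Let $\mathbb P$ be the resulting marginal law of the sample when $Y|_{\bx}$ has density $\varphi_{\nu_{\ba^T\bx}}$. Let $\mathbb P_\nu$ be the law of the sample when $Y\sim\varphi_\nu$ is independent of $\bx$. Then, for $h\le c$,
\[
\mathrm{TV}(\mathbb P,\mathbb P_\nu)\le C(nh^{2j}/d)^{1/2}+C(nh^{2N+2})^{1/2}.
\]
Here $c$ and $C$ depend on $B,j,N$. The first term can be omitted if $\nu_z$ does not depend on $z$.
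\end{lem}

\begin{proof}
\emph{Moment matching.} Let $\nu_1,\nu_2,\nu_3$ be $B$-bounded, and suppose that $\nu_1$ and $\nu_2$ share their moments of order less than $i$. Translate all three so that $\nu_3$ is centered. They are then $2B$-bounded. For small $h$, Jensen's inequality gives $\varphi_{\nu_3}\ge\phi/2$, where $\phi$ is the standard normal density. Expanding in Hermite polynomials,
\begin{equation}\label{chi}
\int\frac{(\varphi_{\nu_1}-\varphi_{\nu_2})^2}{\varphi_{\nu_3}}
\le2\sum_{l\ge i}\frac{h^{2l}}{l!}\Big\{\int t^ld(\nu_1-\nu_2)\Big\}^2
\le8\sum_{l\ge i}(4eB^2h^2)^l\le Ch^{2i}.
\end{equation}
With $i=N+1$, this shows that $\mathrm{TV}(\mathbb P_{\bar\nu},\mathbb P_\nu)\le C(nh^{2N+2})^{1/2}$. If $\nu_z$ is constant, then $\mathbb P=\mathbb P_{\bar\nu}$ and we are done.

\emph{The second moment.} The function $z\mapsto\varphi_{\nu_z}(y)/\varphi_{\bar\nu}(y)-1$ is even and has mean zero under $N(0,1)$. Its expansion in normalized Hermite polynomials therefore has coefficients $e_l(y)$ only for $l\ge2$. By \eqref{chi}, $\sum_l\int e_l^2\varphi_{\bar\nu}\le Ch^{2j}$. Let $\ba'$ be an independent copy of $\ba$, and put $R=\ba^T\ba'$. Then
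\[
1+\chi^2(\mathbb P,\mathbb P_{\bar\nu})=E\Big(1+\sum_{l\ge2}R^l\int e_l^2\varphi_{\bar\nu}\Big)^n\le E\exp(Cnh^{2j}R^2).
\]

\emph{The overlap.} The variable $qR$ is a sum of a hypergeometric number of independent signs. Comparison with sampling with replacement (Hoeffding, 1963) gives
\[
Ee^{sqR}\le\exp\{(q^2/p)(\cosh s-1)\}.
\]
Put $\ell=\log(ep/q)$. If $|s|\le\ell/2$, the exponent is at most $qs^2e^{1-\ell/2}/2\le qs^2/\ell$. If $|s|>\ell/2$, we have directly $sqR\le q|s|\le2qs^2/\ell$. Hence $Ee^{sR}\le\exp(2s^2/d)$ for all real $s$. For $0\le t<d/8$, it follows that
\[
Ee^{tR^2}=Ee^{\sqrt{2t}\,\xi R}\le Ee^{4t\xi^2/d}=(1-8t/d)^{-1/2}.
\]
Thus $\chi^2(\mathbb P,\mathbb P_{\bar\nu})\le Cnh^{2j}/d$ whenever $nh^{2j}/d$ is small. Otherwise the assertion is trivial.
\end{proof}

We obtain the distributions $\nu_z$ from symmetric tridiagonal matrices. The spectral measure of such a matrix $J$ places at each eigenvalue the squared first coordinate of the corresponding unit eigenvector. Its $l$th moment is $(J^l)_{11}$. This is a weighted sum over paths of length $l$ from site $1$ to itself, where each step moves to a neighboring site or stays in place.

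If the off-diagonal entries are positive, then the eigenvalues are simple and all weights are positive. Simple eigenvalues and their weights are analytic functions of the entries of $J$.

The sum of the two error probabilities of a test is at least one minus the total variation between any mixture of null laws and any mixture of alternative laws. The classes $H_1(\delta)$ are nested, so it suffices to treat the two terms of $\rho_r(d)$ separately. We take $L_0(k)$ large enough for both constructions below.

\begin{proof}[Proof of Theorem \ref{low1}]
For $(\tau,s)\in[-2,2]\times[0,1]$, let $\nu_{\tau,s}$ be the spectral measure of the $K\times K$ matrix with diagonal $(0,\dots,0,\tau,6)$ and off-diagonal $(1,\dots,1,s)$. Its eigenvalues lie in $[-7,7]$. They are simple even at $s=0$, because the leading $k\times k$ block has norm at most $4$. The atoms and weights are therefore analytic on the whole rectangle.

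The measure $\nu_{\tau,0}$ has $k$ atoms. For fixed $s>0$, the measure $\nu_{\tau,s}$ has $K$ atoms, and its separation is bounded below uniformly in $\tau$. Counting paths gives three facts:
\begin{enumerate}
\item The moments of order at most $2k-1$ do not depend on $s$.
\item The moments of order at most $2k-2$ do not depend on $\tau$ either.
\item For $s=0$ and $i\ge1$, the moment of order $2k-2+i$ is a monic polynomial of degree $i$ in $\tau$.
\end{enumerate}

For the first term, compare the constant models $\nu_{0,0}$ and $\nu_{0,1}$ at scale $h=cn^{-1/(4k)}$. Lemma \ref{hide}, with $N=2k-1$, makes their total variation less than $1-2\eta$. The alternative has $D\ge c'h$.

For the second term, let $N=\lceil(2k-1)/c_0\rceil$ and $I=N-2k+2\ge1$. For $\beta\in\R^I$, put
\[
\tau_\beta(z)=\cos z+\sum_{l=1}^I\beta_l\cos^{l-1}z .
\]
Let $\Phi(\beta,s)\in\R^I$ list the moments of $E\nu_{\tau_\beta(Z),s}$ of orders $2k-1,\dots,N$. This map is polynomial in $(\beta,s)$. By the third fact, $\Phi(\beta,0)$ is an invertible affine image of $\{E\tau_\beta(Z)^i\}_{i=1}^I$.

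At $\beta=0$, the Jacobian of the latter vector has entries $iE\cos^{i+l-2}Z$. It is nonsingular, because it is a diagonal matrix times the Gram matrix of $1,\cos Z,\dots,\cos^{I-1}Z$. By the implicit function theorem, there are $s>0$ and $\beta$, depending only on $k$ and $c_0$, such that
\[
\Phi(\beta,s)=\Phi(0,0),\qquad|\tau_\beta|\le2,\qquad|\tau_\beta'|\le2 .
\]

Use $\nu_{\cos z,0}$ under the null and $\nu_{\tau_\beta(z),s}$ under the alternative, both at scale $h=c(d/n)^{1/(4k-2)}$. The means and proportions are smooth, bounded by one and $L_0(k)$-Lipschitz. Under the alternative, $D\ge c'h$ everywhere.

Both families are even in $z$, and their moments of order less than $2k-1$ are constant. Their averages share $N$ moments. Apply Lemma \ref{hide} to each family, with $j=2k-1$ and $\nu=E\nu_{\cos Z,0}$. We have $nh^{2j}/d=c^{2j}$, and $nh^{2N+2}\le c^{2N+2}$ because $d\le n^{1-c_0}$. For small $c$, the total variation between the two marginal laws is less than $1-2\eta$.
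\end{proof}

\begin{proof}[Proof of Theorem \ref{low2}]
Under the null, let $Y\sim N(0,1+h^2)$ be independent of $\bx$. This is the law $\mathbb P_\nu$ with $\nu=N(0,1)$.

Under the alternative, take $v=1$. Let $\nu_\tau$ be the spectral measure of the $K\times K$ matrix with diagonal $(0,\dots,0,\tau)$ and off-diagonal $(\sqrt1,\dots,\sqrt{K-1})$. The moments of $N(0,1)$ are the path sums of the infinite matrix with zero diagonal and off-diagonal $(\sqrt1,\sqrt2,\dots)$. Comparing paths, the moment of $\nu_\tau-\nu$ of order $l$ equals
\[
\begin{cases}
0,&l\le2K-2,\\
(K-1)!\,\tau,&l=2K-1,\\
(K-1)!\,(\tau^2-K),&l=2K,\\
\text{a linear combination of $\tau$ and $\tau^3$},&l=2K+1.
\end{cases}
\]
The separation of $\nu_\tau$ is bounded below for bounded $\tau$. Taking $\tau\equiv0$ and $N=2K-1$ in Lemma \ref{hide} gives the lower bound $cn^{-1/(4K)}$.

Next consider the plane spanned by $\cos z-E\cos Z$ and $\cos2z-E\cos2Z$. On the ellipse $E\tau(Z)^2=K$ in this plane, the map $\tau\mapsto E\tau(Z)^3$ is continuous and odd, so it has a zero. For that function $\tau$, the family $\nu_{\tau(z)}$ is smooth and even, and its atoms, weights and their derivatives have bounds depending only on $k$. It satisfies Lemma \ref{hide} with $j=2K-1$ and $N=2K+1$. The total variation is therefore less than $1-2\eta$ for
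\[
h=c\min\{(d/n)^{1/(4K-2)},\ n^{-1/(4K+4)}\}.
\]
The first entry is the smaller one exactly when $d\le n^{3/(2K+2)}$. This proves both assertions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hetero}]
Choose smooth even functions $a$ and $b$ with disjoint compact supports, such that
\[
0\le a\le1,\qquad P\{a(Z)=1\}\ge\gamma,\qquad Eb(Z)^2/8=Ea(Z)^4/12 .
\]
With $B_0=1+\sup|b|$, put
\[
\nu_z=\tfrac12N\{a(z),B_0-a(z)^2+b(z)\}+\tfrac12N\{-a(z),B_0-a(z)^2-b(z)\}.
\]
Since $ab=0$, the moment generating function of $\nu_z$ is
\[
e^{(B_0-a^2)u^2/2}\cosh(au+bu^2/2)=e^{B_0u^2/2}\{1+(b^2/8-a^4/12)u^4+O(u^6)\}.
\]
Lemma \ref{hide} therefore applies with $\nu=N(0,B_0)$, $j=4$ and $N=5$. Take $h=c(d/n)^{1/8}$. Then $nh^8/d=c^8$, and $nh^{12}\le c^{12}$ because $d\le n^{1/3}$.

The law $\mathbb P_\nu$ belongs to $H_0$. The other model has means $\pm ha$, variances $1+h^2(B_0-a^2\pm b)$ and separation $D=ha$. For small $c$, it belongs to the enlarged class $H_1(h)$.
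\end{proof}

\subsection{Proof of Proposition \ref{hard}}

Let $\ba$ be uniform on the unit sphere, and let $\beta\in(0,1)$ with $1/\beta$ polynomially bounded in $p$. Consider independent samples $(\bx,U)$, all with the same $\ba$, where
\[
U=(2\sqrt p\,\ba^T\bx+\beta\xi')/\sqrt{2\pi}\pmod 1 .
\]
Bruna et al.\ (2021) proved the following. Suppose that a polynomial-time algorithm distinguishes these samples, with non-negligible advantage, from samples in which $U$ is uniform and independent of $\bx$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

Take $\beta=1/(np)$ and $h=(8\pi p)^{-1/2}$. Given $n$ samples, choose one $j\in\{k,k+1\}$ uniformly. For each sample, draw $l$ uniformly from $\{1,\dots,j\}$ and set
\[
Y=h\cos\{2\pi(U+l/j)\}+\xi .
\]
Run the test on the pairs $(\bx,Y)$, and record whether it identifies $j$. If $U$ is uniform and independent of $\bx$, the law of the pairs does not depend on $j$. The test is then correct with probability $1/2$.

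In the other case, replacing $\beta$ by zero changes the law of the sample by at most $Cn\beta=C/p$ in total variation. For $\beta=0$, the pairs follow an MSIM with $j$ equal proportions and the $1$-Lipschitz means $h\cos(z/h+2\pi l/j)$.

When $j=k+1$, these means are distinct except at finitely many values of $U$. The density of $U$ is a wrapped normal density bounded by $2$. Hence $P(D\ge ch)\ge\gamma$ for a small constant $c$. A successful test is therefore correct with probability at least $1-\eta-C/p$, which gives the required advantage. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{Proceedings of STOC 2021}.
\item Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probability Theory and Related Fields}, 161, 781--815.
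\item Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: the EM approach. \emph{Annals of Statistics}, 37, 2523--2542.
\item Dacunha-Castelle, D. and Gassiat, E. (1997). The estimation of the order of a mixture model. \emph{Bernoulli}, 3, 279--299.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 62--95.
\item Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.
\item Gassiat, \'E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.
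\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. \emph{Journal of the American Statistical Association}, 108, 929--941.
\item Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. \emph{Journal of the American Statistical Association}, 110, 1632--1645.
\item Li, P. and Chen, J. (2010). Testing the order of a finite mixture. \emph{Journal of the American Statistical Association}, 105, 1084--1092.
\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 17, 722--740.
\item Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems}, 34.
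\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vidal, R., Soatto, S., Ma, Y. and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. \emph{Proceedings of the IEEE Conference on Decision and Control}.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.
\item Xiang, S. and Yao, W. (2017). Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142.
\item Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. \emph{Statistical Science}, 34, 391--404.
\end{list}

\end{document}
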